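\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\bq}{\mathbf q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}

\title{Long memory of trade signs in a critical ratio model\\ with a spread-out power-law kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signs of trades in a limit order book have long memory. We ask whether a ratio model of Cox-type intensities, with an unspecified common baseline, can generate this memory when its only covariate is a weighted average of past signs. The signs then form a logistic autoregression of infinite order. For an explicit family of weights decaying like $k^{-1-\delta}$, with $0<\delta\le 3/10$ and spread over sufficiently many lags, we prove that the model has a critical coupling. Up to and including this coupling the stationary law is unique. Below it, autocorrelations are summable. At the critical coupling they are asymptotic to a positive multiple of $n^{-(1-2\delta)}$, and the rescaled cumulative order flow converges to a fractional Brownian motion. Every memory exponent in $[2/5,1)$ is obtained in this way. Under the same conditions, the quasi-maximum likelihood estimator remains asymptotically normal at the parametric rate. The proof is a renormalization argument.
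\end{abstract}

\section{Introduction}

In a limit order book, a trade takes place when a market order meets the orders waiting on the opposite side. Recording $+1$ for each buy market order and $-1$ for each sell market order gives a binary time series. This series has long memory: its autocorrelation at lag $n$ decays like $n^{-\gamma}$, with $\gamma<1$ and often close to $1/2$ \citep{LF04,BGPW04}.

\citet{MTY20} describe order flows by Cox-type intensities sharing an unspecified baseline, which cancels in the ratios of the intensities. Motivated by the persistence of signs, they include among the covariates the last sign, and then exponentially weighted functionals of past trades; see also \citet{MTY22}. Their asymptotic theory assumes rapidly decreasing mixing coefficients. This leaves open a question about the model itself. When past signs are fed back through a covariate, does the model have a well-defined stationary regime, and can it produce the long memory that motivated the covariate?

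Long memory is well understood when it comes from heavy-tailed hidden orders or regimes \citep{LMF05,Kap06}, or from a feedback that is \emph{linear} and critical. \citet{BM01} construct critical linear Hawkes processes, \citet{HBB13} and \citet{BM14} find power-law kernels in market data, and \citet{GSS18} treat integrated AR and ARCH equations. The result closest to ours is due to \citet{HS13}. In their model each sign copies an earlier sign chosen at a power-law distance, and the partial sums converge to a fractional Brownian motion. The conditional mean is linear in the past, so covariances can be computed exactly. The model has a continuum of extremal stationary laws, and a history of buys is followed by buys forever.

A ratio model is not linear. With a weighted sum of past signs as covariate, the signs follow a logistic autoregression, also known as a one-sided long-range Ising model. Let the coefficients decay like $k^{-1-\delta}$. \citet{FT19} obtain stationarity and mixing under conditions that require $\delta>1$. Uniqueness of the stationary law follows from \citet{JO03} if $\delta>1/2$, and from \citet{FM05} if the recursion is a contraction. \citet{GGT18} study $\delta<1/2$ and prove mixing in the contracting case. For specially constructed coefficients, uniqueness can fail \citep{Hul06}. The linear theory suggests $\gamma=1-2\delta$, so long memory should be sought at $\delta<1/2$ and without contraction. We know of no result giving either uniqueness or the decay of correlations for a power-law kernel in this regime.

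In this work we show that the ratio model does generate long memory, for $0<\delta\le3/10$ and a kernel spread over sufficiently many lags. This happens at a critical coupling which lies strictly beyond the contraction region. At that coupling we prove uniqueness of the stationary law, an exact power-law equivalent for the autocorrelation, a fractional Brownian limit, and the exact rate at which a history of buys is forgotten. Critical two-point functions of spread-out long-range \emph{equilibrium} models have been obtained by the lace expansion \citep{CS15}. We use a different method, a renormalization argument built on the causal structure of the model.

Section \ref{sec:model} defines the model and Section \ref{sec:memory} states the main theorem. Section \ref{sec:lik} shows that, under the same assumptions, likelihood inference remains valid at the critical coupling. All proofs are in the appendix.

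\section{Model description}\label{sec:model}

Let $\tau_1<\tau_2<\cdots$ be the times of the trades, $\tau_0=0$, and let $\epsilon_t\in\{-1,1\}$ be the sign of the $t$-th trade. An initial history $(\epsilon_t)_{t\le0}$ with values in $[-1,1]$ is given. The value $0$ represents the absence of a past trade. For $\delta>0$ and $M>0$, let
\begin{equation}\label{eq:kernel}
q_k=\Big(1+\frac kM\Big)^{-\delta}\quad(k\ge0),\qquad p_k=q_{k-1}-q_k\quad(k\ge1),\qquad m_t=\sum_{k\ge1}p_k\epsilon_{t-k}.
\end{equation}
The weights $p_k$ sum to one, and $M$ is the lag at which their power-law decay sets in. The covariate is $X(\tau)=m_t$ for $\tau\in(\tau_{t-1},\tau_t]$. Buy and sell market orders have no common jumps, and their intensities with respect to some filtration are
\begin{equation}\label{eq:cox}
\lambda^\pm(\tau)=\lambda_0(\tau)\exp\big(\vartheta^\pm X(\tau)\big).
\end{equation}
The baseline $\lambda_0$ is a nonnegative predictable process. We assume only that the $\tau_t$ are finite and tend to infinity. In particular, $\lambda_0$ may be non-stationary and may depend on past trades.

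Let $\beta=(\vartheta^+-\vartheta^-)/2$. Given the information available just before $\tau_t$, the probability that $\epsilon_t=\pm1$ is the ratio $\lambda^\pm/(\lambda^++\lambda^-)=[1+\exp(\mp2\beta m_t)]^{-1}$ \citep[Chapter II]{Bre81}. With $\cF_t$ the $\sigma$-field generated by the signs up to index $t$, we therefore have, whatever the baseline,
\begin{equation}\label{eq:model}
E[\epsilon_t\mid\cF_{t-1}]=\tanh(\beta m_t).
\end{equation}
A stationary law of the model is a shift-invariant law on $\{-1,1\}^{\mathbb Z}$ satisfying Equation \eqref{eq:model}. The recursion is a contraction when $0<\beta<1$. We denote by $U$ the renewal sequence of the weights: $U_0=1$ and $U_n=\sum_{k=1}^np_kU_{n-k}$.

\section{Stationarity and long memory}\label{sec:memory}

\begin{theorem}\label{thm:main}
Let $0<\delta\le3/10$. There exists $M_0(\delta)$ such that, for every $M\ge M_0(\delta)$, there is a number $\beta_c=\beta_c(\delta,M)>1$ with the following properties.
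\begin{description}
\item[(i)] If $0<\beta\le\beta_c$, the model has exactly one stationary law. It is ergodic and centered. From every initial history, $(\epsilon_{T+t})_{t\ge1}$ converges to it in distribution as $T\to\infty$.
\item[(ii)] If $0<\beta<\beta_c$, then $\sum_n|E[\epsilon_0\epsilon_n]|<\infty$ under the stationary law.
\item[(iii)] If $\beta=\beta_c$, there is $\mathsf c>0$ such that, under the stationary law,
\begin{equation}\label{eq:acf}
E[\epsilon_0\epsilon_n]\sim\mathsf c\,n^{-(1-2\delta)}\qquad(n\to\infty).
\end{equation}
Moreover, with $W^H$ a standard fractional Brownian motion of index $H=\frac12+\delta$,
\begin{equation}\label{eq:fbm}
n^{-H}\sum_{t=1}^{\lfloor n\,\cdot\,\rfloor}\epsilon_t\ \to^d\ \Big(\frac{\mathsf c}{\delta(1+2\delta)}\Big)^{1/2}W^H\qquad\text{in }D[0,1].
\end{equation}
\item[(iv)] If $\beta=\beta_c$ and $\epsilon_t=1$ for all $t\le0$, then $E[\epsilon_t]\sim g^{-1/3}(t/M)^{-\delta/3}$ as $t\to\infty$, for some $g\in[1/4,1/2]$.
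\item[(v)] As $M\to\infty$, we have $\beta_c-1\sim\sum_{k\ge1}U_k^2$, which is of order $1/M$. With $\mathrm B$ the beta function, $\mathsf c\sim M^{-2\delta}\pi^{-2}\sin^2(\pi\delta)\,\mathrm B(\delta,1-2\delta)$.
\end{description}
\end{theorem}

The memory exponent $\gamma=1-2\delta$ ranges over $[2/5,1)$. Parts (i) and (iv) distinguish the model from its linear counterpart: the saturation of the ratios selects a single stationary regime, and no history is remembered forever.

\begin{example}
Let $\delta=1/4$, so that the weights decay like $k^{-5/4}$, and let $M\ge M_0(1/4)$. At the critical coupling the sign autocorrelation decays like $n^{-1/2}$ and the cumulative order flow has Hurst index $3/4$. After a history of buys, the expected sign decays like $t^{-1/12}$.
\end{example}

Let us outline the proof. The residuals $e_t=\epsilon_t-m_t$ determine the signs through the linear filter $U$, and $U_k$ is of order $k^{\delta-1}$. The aim is to choose $\beta$ so that the residuals have short memory. We show that the forecast of $e$ at horizon $n$ is close to $c\,x-g\,x^3$, where $x$ is the linear forecast of the sign and $c,g$ depend on $n$. The typical size of $x$ is $n^{-\gamma/2}$. If $\beta$ is tuned so that $c$ tends to zero fast enough, the forecast of $e$ is roughly of order $n^{-3\gamma/2}$, which is smaller than $n^{-1/2}$. This power counting is familiar for long-range spin systems \citep{FMN72}, and the tuning follows the idea of \citet{BS73}.

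The main difficulty is to control rare long runs of one sign. For this we prove, along with the expansion, a bound on the influence of one trade on later trades that is uniform over all histories. The influence bound gives concentration, and concentration carries the expansion to the next scale. The negative sign of the cubic term then extends the influence bound.

\section{Likelihood analysis}\label{sec:lik}

At $\beta=\beta_c$, the $\alpha$-mixing coefficients of the signs are at least $E[\epsilon_0\epsilon_n]/4$, so they are not even summable. The event-time analogue of the mixing condition of \citet{MTY20} therefore fails. Their estimation method nevertheless remains valid.

Let $\theta=(\beta,\delta,M)$ range over a compact set $\Theta\subset(0,\infty)^3$. Let $h_t(\theta)=\beta m_t$, where $m_t$ is computed with $(\delta,M)$ and the given initial history. The quasi-log likelihood of the first $n$ trades is
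\begin{equation}
\mathbb H_n(\theta)=-\sum_{t=1}^n\log\big[1+\exp(-2\epsilon_th_t(\theta))\big].
\end{equation}
Let $\hat\theta_n$ be a measurable maximizer of $\mathbb H_n$ over $\Theta$.

\begin{theorem}\label{thm:qmle}
Suppose that the true value $\theta^*$ is interior to $\Theta$, with $\delta^*\le3/10$, $M^*\ge M_0(\delta^*)$ and $\beta^*\le\beta_c(\delta^*,M^*)$. Then $\hat\theta_n\to\theta^*$ almost surely and
\begin{equation}
\sqrt n\,(\hat\theta_n-\theta^*)\to^dN_3(0,\Gamma^{-1}),\qquad
\Gamma=E\Big[\frac{(\partial_\theta h_0(\theta^*))^{\otimes2}}{\cosh^2h_0(\theta^*)}\Big].
\end{equation}
The expectation is under the stationary law, and $\Gamma$ is positive definite.
\end{theorem}

In the critical model, the memory exponent is thus estimated at rate $\sqrt n$, with no stationarity, moment or mixing condition on the baseline.

\section{Conclusion}

A ratio model with one linear covariate can produce a unique stationary order flow with long memory, for every exponent $\gamma\in[2/5,1)$, provided that the kernel is sufficiently spread out and the coupling is critical.

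The threshold $M_0$ given by the proof is far too large for practical use, so the theorem establishes a mechanism and does not cover calibrated values of $M$. We have not treated $\beta>\beta_c$, nor additional covariates such as the imbalance or the spread. Power counting suggests that the conclusions should hold for all $\gamma>1/3$. The main obstacle in our proof is the estimate for case (b) of Lemma \ref{lem:level}.

\appendix
\section{Mathematical proofs}

\subsection{Notation and elementary estimates}

Fix $\delta\in(0,3/10]$, let $0<\beta\le2$, and set
\[
\sigma=\tfrac12-\delta,\quad\kappa=10^{-4}\delta,\quad\eta=\kappa^2,\quad\ang n=n+M,\quad a(n)=\frac{\ang n^{-1/2}}{q_n}=M^{-\delta}\ang n^{-\sigma}.
\]
Thus $\ang n^{-1/2}\le a(n)\le\ang n^{-\sigma}\le\ang n^{-1/5}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\delta$. We always assume that $M$ is large enough, depending only on $\delta$. We write $\nabla b_k=b_{k+1}-b_k$ and $(p*b)_t=\sum_{k=1}^tp_kb_{t-k}$. Convolutions of power functions are estimated by splitting the sum at its midpoint.

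\paragraph{The kernel.}
The sequence $p$ is a mixture of decreasing geometric sequences, and
\begin{equation}\label{eq:p}
p_k\asymp q_k/\ang k,\qquad|\nabla^rp_k|\le Cp_k\ang k^{-r}\quad(r\le2).
\end{equation}
The renewal sequence of a log-convex distribution is log-convex \citep{dBE53}. Being bounded, $U$ is therefore nonincreasing and convex. For $k\ge1$,
\begin{equation}\label{eq:U}
\sum_{i<k}U_i\asymp\frac1{q_k},\qquad U_k\le\frac C{\ang kq_k},\qquad|\nabla U_k|\le\frac C{\ang k^2q_k}.
\end{equation}
Indeed, the identity $\sum_{i\le n}U_iq_{n-i}=1$ gives the upper bound in the first estimate, and its sum over $n<k$ gives the lower bound. The other two follow by monotonicity and convexity, using $U_1=p_1$ and $U_1-U_2\le p_1-p_2$ when $k<M$.

Define $D_0=2$ and $D_t=(p*D)_t+\ang t^{\eta-1}$. Then $U\le D$ and
\begin{equation}\label{eq:D}
D_t=2U_t+\sum_{i=1}^tU_{t-i}\ang i^{\eta-1}\asymp\frac{\ang t^{\eta-1}}{q_t}\qquad(t\ge1).
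\end{equation}
Treating $i\le\ang k$ and $i>\ang k$ separately, we obtain for $k\ge1$ and $r\le2$
\begin{equation}\label{eq:conv}
\sum_{h=0}^i|\nabla^rp_{k+h}|D_{i-h}\le C\ang k^{-r}q_kD_{k+i},\qquad\sum_{i\ge0}(q_kD_{k+i})^2\le C\ang k^{2\eta-1}.
\end{equation}
Call a positive sequence $(b_t)_{t\ge0}$ \emph{regular} if, for $1\le i\le t$,
\[
cb_t\le b_i\le Cb_t(\ang t/\ang i)^{1-\delta/2},\qquad cb_t\le b_0\le C\ang tb_t.
\]
Then $\sum_{i\le t}b_i\le C\ang tb_t$. The sequences $D_t$ and $\ang t^\eta a(t)$ are regular.

\paragraph{Fields.}
A \emph{field} is a real sequence $u=(u_k)_{k\ge1}$. Let $(\omega_t)$ be independent and uniform on $[-1,1]$. Under $P^u$, the signs are generated for $t\ge1$ by
\[
m_t=u_t+\sum_{i=1}^{t-1}p_{t-i}\epsilon_i,\qquad\epsilon_t=1\iff\omega_t\le\tanh(\beta m_t).
\]
A history corresponds to the field $u_k=\sum_{i\le0}p_{k-i}\epsilon_i$, and the history of buys to $\bq=(q_{k-1})_{k\ge1}$. We use the same $\omega$ for all fields, so that the signs are nondecreasing in $u$. A tilde marks the copy started from the zero field, whose law is symmetric. Given $\cF_s$, the later signs are generated by the field
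\[
u^{(s)}_k=u_{s+k}+\sum_{i=1}^sp_{s+k-i}\epsilon_i.
\]
For $B\ge1$, the convex set $\cK_B=\{u:\ |u_k|\le Bq_{k-1},\ |\nabla u_k|\le Bp_k\text{ for all }k\}$ is preserved by $u\mapsto u^{(s)}$. All histories give fields in $\cK_1$. With $e_t=\epsilon_t-m_t$, define
\[
\Phi_n(u)=E^u[e_n],\quad x_n(u)=\sum_{k=1}^nU_{n-k}u_k,\quad\|u\|_n=\max_{k\le n}\ang k^{1/2}|u_k|\vee\max_{k<n}\ang k^{3/2}|\nabla u_k|.
\]
These depend only on $u_1,\dots,u_n$. The function $\Phi_n$ is odd, and $E^u[e_{s+n}\mid\cF_s]=\Phi_n(u^{(s)})$. We have
\begin{equation}\label{eq:x}
\epsilon_t=x_t(u)+\sum_{i=1}^tU_{t-i}e_i,\quad|x_n(u)|\le Ca(n)\|u\|_n,\quad x_n(\bq)=1,\quad\|\bq\|_n\le\frac C{a(n)}.
\end{equation}
On $\cK_2$ we have $|x_n|\le2$ and $|e_t|\le3$. Replacing $v_k$ by $v_nq_{k-1}/q_{n-1}$ for $k>n$ puts any field $v$ in $\|v\|_n\cK_1$. We do this without comment when only the first $n$ coordinates matter.

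Let $b$ be regular, $s\ge1$, and let $\zeta_0,\dots,\zeta_s$ be random variables with $E|\zeta_i|\le b_i$. The field $v_k=\sum_{i=0}^sp_{s+k-i}\zeta_i$ satisfies
\begin{equation}\label{eq:damage}
E\|v\|_n\le C\sum_{h=0}^s\ang{h\wedge n}^{1/2}p_{h+1}b_{s-h}\le\frac{Cb_s}{a(n\wedge s)}.
\end{equation}

We also use a mixingale inequality in the manner of \citet{McL75}. Let $(\zeta_t)$ be adapted and indexed by finitely many $t\ge1$, with $\|E[\zeta_t\mid\cF_{t-n}]\|_{L^2}\le\psi_n$ for $0\le n\le t$. For deterministic weights $z_t$,
\begin{equation}\label{eq:mcleish}
\Big\|\sum_tz_t\zeta_t\Big\|_{L^2}\le\Big(\sum_tz_t^2\Big)^{1/2}\Big(\psi_0+\sum_{i\ge0}2^{i/2}\psi_{2^i}\Big).
\end{equation}
To see this, let $E_s=E[\,\cdot\mid\cF_s]$ for $s\ge0$ and $E_s=0$ for $s<0$. Write $\zeta_t$ as $\zeta_t-E_{t-1}\zeta_t$ plus $\sum_i(E_{t-2^i}-E_{t-2^{i+1}})\zeta_t$. The $i$-th terms are orthogonal when $t$ runs over a residue class modulo $2^i$.

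The first lemma says that a slowly varying past creates a field close to a multiple of $\bq$.

\begin{lemma}\label{lem:flat}
Let $\nu\in\{1-\delta,1\}$, $\ang n\le t/4$ and $s=t-n$. Suppose that a field $u$ and numbers $\xi_1,\dots,\xi_t,Y$ satisfy $|\xi_t|\le Y$, $\sum_i|\xi_i|\le Yt$ and
\[
|\xi_t-\xi_{t-h}|\le Y(\ang h/t)^\nu\quad(h\le t/2),\qquad|\nabla u_k|\le Yp_t\quad(t/2\le k<t).
\]
Let $\bar e=\xi_t-u_t-\sum_{i=1}^{t-1}p_{t-i}\xi_i$ and $v_k=u_{s+k}+\sum_{i=1}^sp_{s+k-i}\xi_i$. Then
\[
\|v-\xi_t\bq\|_n\le\ang n^{1/2}|\bar e|+CY(\ang n/t)^\nu/a(n).
\]
\end{lemma}

\begin{proof}
Let $Y'=Y(\ang n/t)^\nu$ and $f=v-\xi_t\bq$, so that
\[
f_k=u_{s+k}-\xi_tq_{s+k-1}+\sum_{h=0}^{s-1}p_{k+h}(\xi_{s-h}-\xi_t).
\]
Let $k<n$. In $\nabla f_k$, the terms $h\le\ang n$ contribute at most $CY'p_k$. The terms $\ang n<h\le t/4$ contribute at most $CY'p_n$, because $\nu<1+\delta$. All other terms contribute at most $CYp_t\le CY'p_n$. Hence $|\nabla f_k|\le CY'p_k$. By the definition of $\bar e$, we have $f_n=-\bar e+\sum_{h=1}^{n-1}p_h(\xi_t-\xi_{t-h})$. Since $\nu>\delta$, this gives $|f_n|\le|\bar e|+CY'q_n$. Thus $|f_k|\le|\bar e|+CY'q_k$ for $k\le n$, and the claim follows from $\ang k^{1/2}q_k\le1/a(n)$.
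\end{proof}

\subsection{Consequences of a bound on the influence of one trade}

Let $\cK=\cK_B$ with $B\in[1,2]$. The influence coefficients of this class are $d_0=2$ and
\[
d_t=\sup\big\{E^{u+2p}[\epsilon_t]-E^u[\epsilon_t]:\ u\in\cK,\ u+2p\in\cK\big\}.
\]
For $u\in\cK$ and any field $v$,
\begin{equation}\label{eq:lip}
|E^v[\epsilon_n]-E^u[\epsilon_n]|\le\sum_{k=1}^nd_{n-k}|v_k-u_k|.
\end{equation}
Indeed, replace $u_k$ by $v_k$ successively for $k=1,\dots,n$. The $k$-th replacement leaves the law of the earlier signs unchanged, and changes the conditional probability of $\epsilon_k=1$ by at most $|v_k-u_k|$. The two possible fields after time $k$ belong to $\cK$ and differ by $2p$.

\begin{lemma}\label{lem:cons}
Suppose that $d_i\le D_i$ for $i<t$, and let $u\in\cK$.
\begin{description}
\item[(i)] For $s\le t$, $n\ge1$ and $z>0$, $\ P^u\big[\|u^{(s)}-E^uu^{(s)}\|_n>z\ang n^\eta\big]\le4ne^{-cz^2}$.
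\item[(ii)] For $1\le s\le t$, $\ E|\epsilon_s-\tilde\epsilon_s|\le C\|u\|_t\ang s^\eta a(s)$. If also $s+n\le t$, then
\[
\|E^uu^{(s)}\|_n\le E\|u^{(s)}-\tilde u^{(s)}\|_n\le C\|u\|_t\ang s^\eta a(s)/a(n\wedge s).
\]
\item[(iii)] If $t\ge M$ and $h\le t/2$, then $|E^u[\epsilon_t]-E^u[\epsilon_{t-h}]|\le Ct^\eta(\ang h/t)^{1-\delta}$.
\end{description}
\end{lemma}

\begin{proof}
(i) Let $r\in\{0,1\}$. The increment at time $s-i$ of the martingale $E^u[\nabla^ru^{(s)}_k\mid\cF_\cdot]$ is bounded by the first sum in \eqref{eq:conv}. Apply the Azuma--Hoeffding inequality and a union bound over $k$ and $r$.

(ii) Up to index $t$, both $u$ and $0$ lie between the fields $\pm\|u\|_t\ang k^{-1/2}$. Monotonicity and \eqref{eq:lip}, applied at the zero field, give
\[
E|\epsilon_s-\tilde\epsilon_s|\le2\|u\|_t\sum_{k=1}^sD_{s-k}\ang k^{-1/2}\le C\|u\|_t\ang s^{1/2}D_s.
\]
This is the first claim. The second follows from $E\tilde u^{(s)}=0$, from \eqref{eq:damage}, and from $\|u_{s+\cdot}\|_n\le\|u\|_t(\ang n/\ang{s+n})^{1/2}$.

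(iii) We have $|u^{(h)}_k-u_k|\le3(q_{k-1}-q_{k+h-1})$. Condition on $\cF_h$ and apply \eqref{eq:lip} with $n=t-h$. The terms $k\le n/2$ give at most $CD_thq_h$, and the others at most $Chp_t\,tD_t$. Now use \eqref{eq:D}.
\end{proof}

\subsection{The expansion of the forecast}

Define the scales $\ell_0=1$, $L_j=\ang{\ell_j}$, $\ell_{j+1}=\lceil L_j^{1+\kappa}\rceil$, and let
\[
a_j=a(\ell_j),\quad w_j=a_j^2L_j^{\kappa/4},\quad\cK^j=\cK_{1+2^{-j}},\quad\cD_j=\{u\in\cK^{j+1}:\|u\|_{\ell_j}\le L_j^\kappa/2\}.
\]
Note that $a_j/a_{j+1}\asymp L_j^{\kappa\sigma}$, $w_{j+1}\le w_j/4$ and $L_j^{-\eta}\le2^{-j-6}$. The induction hypothesis is the following.
\begin{description}
\item[{[H$_j$]}] There are numbers $c_j,g_j$, with $|g_j-\frac13|\le\frac1{12}(1-2^{-j-1})$, such that $\rho_j=\Phi_{\ell_j}-c_jx_{\ell_j}+g_jx_{\ell_j}^3$ satisfies
\[
|\rho_j(u)|\le a_j^3L_j^{-6\kappa}(1+\|u\|_{\ell_j})^5\qquad(u\in\cK^j,\ \|u\|_{\ell_j}\le L_j^\kappa).
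\]
\end{description}
Until the proof of Theorem \ref{thm:main}, we take $\beta$ in $I=[1-2w_0,1+2w_0]$. Since $\Phi_1(u)=\tanh(\beta u_1)-u_1$, Taylor's formula gives [H$_0$] with $c_0=\beta-1$ and $g_0=\beta^3/3$. The next lemma shows that the bound on $\rho_j$ also controls its derivatives.

\begin{lemma}\label{lem:smooth}
Under $[\mathrm H_j]$, for $u\in\cD_j$, any field $v$ and $r\le5$,
\[
|\partial^r\rho_j(u)[v^{\otimes r}]|\le Ca_j^3L_j^{-6\kappa+5\eta}(1+\|u\|_{\ell_j})^5\|v\|_{\ell_j}^r.
\]
\end{lemma}

\begin{proof}
Drop the index $j$ and assume $\|v\|_\ell=1$, so that $\sum_{k\le\ell}v_k^2\le\log L$. Under the field $u+zv$, a path has probability $\prod_{t\le\ell}e^{\epsilon_ty_t}/(2\cosh y_t)$, where $y_t=\beta(m_t+zv_t)$ and $m_t$ is computed with $u$. For complex $y$ with $|\mathrm{Im}\,y|\le1$, we have $|\cosh y|\ge\cosh(\mathrm{Re}\,y)e^{-(\mathrm{Im}\,y)^2}$. Hence $\Phi_\ell(u+zv)+u_\ell+zv_\ell$ is analytic and bounded by $2e$ on the strip $|\mathrm{Im}\,z|\le(4\log L)^{-1/2}$.

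Let $f(z)=\rho(u+zv)$ and $r_0=\lceil3/\eta\rceil$. Cauchy's estimate gives $|f^{(r_0)}|\le C(\log L)^{r_0/2}$ on $\mathbb R$. For $|z|\le h=L^{-\eta}$, the field $u+zv$ is in the domain of [H$_j$]. Taylor's formula and the equivalence of norms on polynomials of degree less than $r_0$ give
\[
h^r|f^{(r)}(0)|\le C\sup_{|z|\le h}|f(z)|+Ch^{r_0}\sup_{|z|\le h}|f^{(r_0)}(z)|.
\]
The last term is at most $L^{-2}\le a^3L^{-6\kappa}$.
\end{proof}

Let $F_0(x)=\tanh(\beta x)-x$, and $F_j(x)=c_jx-g_jx^3$ for $j\ge1$. These functions are odd, and
\begin{equation}\label{eq:F}
c_j-Cx^2\le F_j'(x)\le c_j-cx^2\qquad(|x|\le2).
\end{equation}
The difference $R_j=\Phi_{\ell_j}-F_j\circ x_{\ell_j}$ vanishes identically for $j=0$. For $j\ge1$, Lemma \ref{lem:smooth} gives
\begin{equation}\label{eq:R}
|R_j(u)|\le a_j^3,\qquad|R_j(u')-R_j(u)|\le a_j^3\|u'-u\|_{\ell_j}\qquad(u,u'\in\cD_j).
\end{equation}

The next four lemmas are stated under the following condition.
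\begin{description}
\item[{[S$_J$]}] [H$_j$] holds for $j\le J$, $\ |c_j|\le w_j$ for $j<J$, and $c_J\le w_J$.
\end{description}
Under [S$_J$], the class $\cK$ defining $d_t$ is always $\cK^{J+1}$.

Let $u\in\cK$, $j\le J$, $t\ge\ell_j$ and $|y|\le2$. We say that $(u,t)$ is \emph{centered at $y$ at level $j$} if
\[
\|E^uu^{(t-\ell_j)}-y\bq\|_{\ell_j}\le C,\qquad\text{and either }j=0\text{ or }|y|\le a_jL_j^{3\kappa/4}.
\]
At level $0$ this always holds with $y=E^u[m_t]$. Suppose that it holds at level $j$, and that $d_i\le D_i$ for $i<t$. By Lemma \ref{lem:cons}(i), outside an event of probability $\exp(-L_j^\eta)$,
\begin{equation}\label{eq:good}
|x_{\ell_j}(u^{(t-\ell_j)})-y|\le Ca_jL_j^{2\eta},\qquad\text{and}\quad u^{(t-\ell_j)}\in\cD_j\ \text{ if }j\ge1.
\end{equation}
If moreover $|c_j|\le w_j$, then \eqref{eq:F} and \eqref{eq:R} yield
\begin{equation}\label{eq:local}
|\Phi_t(u)-F_j(y)|\le C(w_j+y^2)a_jL_j^{2\eta},\qquad|\Phi_t(u)|\le C\big(|y|+a_jL_j^{\kappa/8}\big)^3.
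\end{equation}

\subsection{Bounding the influence of one trade}

We first choose a level adapted to the size of the mean. Call an index $j\ge0$ \emph{available} at time $t$ if $t^\eta(L_j/t)^{1-\delta}\le a_j$. The available indices form an initial segment, which contains $0$ when $t\ge M^2$. They satisfy $L_j\le t/4$ and $D_t\le Ca_j$.

\begin{lemma}\label{lem:level}
Suppose that $[\mathrm S_J]$ holds, that $t\ge M^2$, and that $d_i\le D_i$ for $i<t$. Let $u\in\cK$ and $y=E^u[m_t]$. Let $j\le J$ be the largest available index such that $j=0$ or $|y|\le a_jL_j^{3\kappa/4}$. Then $(u,t)$ is centered at $y$ at level $j$, and at least one of the following holds:
\[
\text{\rm(a)}\ \ |y|\ge a_jL_j^{\kappa/4};\qquad\text{\rm(b)}\ \ j+1\text{ is not available};\qquad\text{\rm(c)}\ \ j=J.
\]
In case {\rm(a)}, if $|c_j|\le w_j$, then $|y|\le t^{-\delta/7}$ and $t\le L_j^{4/\delta}$. In case {\rm(b)}, $t\le L_j^3$ and $w_j\le L_j^{-\kappa}q_t$.
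\end{lemma}

\begin{proof}
Let $\xi_s=E^u[\epsilon_s]$ and $\bar e=\Phi_t(u)=\xi_t-y$. Suppose that $(u,t)$ is centered at $y$ at a level $i<j$. Since $|y|\le a_iL_i^{3\kappa/4}$, Equation \eqref{eq:local} gives $|\bar e|\le Ca_i^3L_i^{9\kappa/4}\le L_{i+1}^{-1/2}$. By Lemma \ref{lem:cons}(iii), Lemma \ref{lem:flat} applies with $\nu=1-\delta$, $Y=Ct^\eta$ and $n=\ell_{i+1}$. As $i+1$ is available and $\|\bar e\bq\|_n\le C$, it shows that $(u,t)$ is centered at $y$ at level $i+1$. The constant obtained does not depend on the constant at level $i$. The first claim follows by induction.

If (b) and (c) fail, then $|y|>a_{j+1}L_{j+1}^{3\kappa/4}\ge ca_jL_j^{\kappa(1/4+\delta)}$, which gives (a).

In case (a) with $|c_j|\le w_j$, Equations \eqref{eq:F} and \eqref{eq:local} give $|\bar e|\ge c|y|^3$. On the other hand,
\begin{equation}\label{eq:ebar}
\bar e=\xi_tq_{t-1}-u_t+\sum_{h=1}^{t-1}p_h(\xi_t-\xi_{t-h}),
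\end{equation}
so $|\bar e|\le Ct^\eta q_t\le Ct^{\eta-\delta/2}$ by Lemma \ref{lem:cons}(iii). Hence $L_j^{-1/2}\le|y|\le t^{-\delta/7}$.

In case (b), write $L=L_{j+1}$ and $a=a_{j+1}$. The inequality $t^\eta(L/t)^{1-\delta}>a\ge L^{-1/2}$ forces $t\le L^2\le L_j^3$. Since $\delta/(1-\delta)\le3/7$, it also gives
\[
q_t\ge cL^{-\delta}(L/t)^\delta\ge cL^{-3/10}(aL^{-2\eta})^{3/7}.
\]
Using $w_j\le Ca^2L^{5\kappa/4}$ and $a\le L^{-1/5}$, we obtain $w_j/q_t\le CL^{2\kappa+3/10-11/35}=CL^{2\kappa-1/70}$.
\end{proof}

\begin{lemma}\label{lem:infl}
Suppose that $[\mathrm S_J]$ holds.
\begin{description}
\item[(i)] If $|c_J|\le w_J$, then $d_t\le D_t$ for all $t\le\ell_{J+1}$.
\item[(ii)] If $c_J<-w_J$, then $\sum_td_t<\infty$.
\end{description}
\end{lemma}

\begin{proof}
Let $u$ and $u'=u+2p$ belong to $\cK$. For the coupled signs, let $\zeta_t=\epsilon'_t-\epsilon_t\ge0$ and $\zeta_0=2$. Then
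\begin{equation}\label{eq:zeta}
E\zeta_t=(p*E\zeta)_t+\Phi_t(u')-\Phi_t(u),\qquad E\zeta_t\le\beta\,(p*E\zeta)_t.
\end{equation}
For $t<M^2$ we have $\beta\le1+w_0$ and $w_0D_t\le\ang t^{\eta-1}$. Hence $d_t\le D_t$ for these $t$, by induction.

Now let $t\ge M^2$. Suppose that $d_i\le b_i$ for $i<t$, where $b\le D$ is regular and $b_0=2$. Take $y$ and $j$ from Lemma \ref{lem:level}, and suppose that $t\le L_j^{4/\delta}$. Put $n=\ell_j$, $s=t-n$ and $v=u'^{(s)}-u^{(s)}\ge0$. By \eqref{eq:damage}, $E\|v\|_n\le Cb_t/a_j\le C$. Thus $(u',t)$ is also centered at $y$ at level $j$. Both copies satisfy \eqref{eq:good} outside an event of probability $2\exp(-L_j^\eta)$, and this is at most $a_j^2b_t$ because $b_t\ge c/t$. Using \eqref{eq:R}, we obtain
\begin{equation}\label{eq:lin}
\Phi_t(u')-\Phi_t(u)\le\mu\,E[x_n(v)]+Ca_j^2b_t
\end{equation}
whenever $\mu\in[-1,1]$ is an upper bound for $F_j'$ on $\{x\in[-2,2]:|x-y|\le Ca_jL_j^{2\eta}\}$.

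The choice $\mu=w_j$ is always possible. Since $E[x_n(v)]\le Cb_t$, it gives
\begin{equation}\label{eq:caseb}
E\zeta_t\le(p*b)_t+CL_j^{-\kappa}q_tb_t\qquad\text{in case (b)}.
\end{equation}
In case (a), and also when $c_j<-w_j$, Equation \eqref{eq:F} allows $\mu=-w_j$. The field $v$ is nonincreasing, so \eqref{eq:U} gives
\[
E[x_n(v)]\ge\frac c{q_n}E[v_n]=\frac c{q_n}\sum_{k=n}^tp_kE\zeta_{t-k}.
\]
Insert this in \eqref{eq:lin} and \eqref{eq:zeta}. Since $w_j/q_n\le L_j^{\kappa/4+3\delta-1}$ is small, every $E\zeta_{t-k}$ has a nonnegative coefficient and can be replaced by $b_{t-k}$. As $\sum_{k=n}^tp_kb_{t-k}\ge cq_nb_t$, we get
\begin{equation}\label{eq:casea}
E\zeta_t\le(p*b)_t-cw_jb_t\qquad\text{in case (a), or if }c_j<-w_j.
\end{equation}

(i) For $t\le\ell_{J+1}$ the index $J+1$ is not available, so (a) or (b) holds. In both cases $t\le L_j^{4/\delta}$. With $b=D$, each of \eqref{eq:caseb} and \eqref{eq:casea} gives $E\zeta_t\le(p*D)_t+\ang t^{\eta-1}=D_t$. This closes the induction.

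(ii) Let $t_1=L_J^{2/\delta}$ and $T=\lfloor t_1^2\rfloor$. Let $b_t=D_t\phi_t$, with $\phi_t=\min\{1,(t_1/\ang t)^{\delta/2}\}$. This sequence is regular. We prove $d_t\le b_t$ for $t\le T$ by induction. The condition $t\le L_j^{4/\delta}$ holds by Lemma \ref{lem:level} if $j<J$, and by the choice of $T$ if $j=J$. When $\ang t\le t_1$ we argue as in (i), case (c) being covered by \eqref{eq:casea}. When $\ang t>t_1$ we have $q_t\le L_J^{-1}\le a_j^2$. Case (b) is then impossible, and \eqref{eq:casea} holds. It gives $E\zeta_t\le b_t$, because
\[
(p*b)_t=\phi_t(p*D)_t+\sum_{k=1}^tp_kD_{t-k}(\phi_{t-k}-\phi_t)\le(1+Cq_t)b_t.
\]
Consequently $\sum_{i\le T}q_{T-i}d_i\le CTq_Tb_T\le CT^{\eta-\delta/4}\le1/2$.

We conclude with a finite-size argument in the spirit of \citet{Sim80}. For $t>T$, conditioning on the two copies up to time $T$ and using \eqref{eq:lip} gives
\[
d_t\le\sum_{k=1}^{t-T}d_{t-T-k}\sum_{i=0}^Tp_{T+k-i}d_i.
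\]
Hence $\sum_{t\le T'}d_t\le\sum_{t\le T}d_t+\frac12\sum_{t\le T'}d_t$ for every $T'$.
\end{proof}

\subsection{Passing to the next scale}

\begin{lemma}\label{lem:mix}
Suppose that $[\mathrm S_J]$ holds with $|c_J|\le w_J$. For $u\in\cK$ and $1\le n\le t\le\ell_{J+1}$,
\[
\big\|E^u[e_t\mid\cF_{t-n}]\big\|_{L^2}\le C(1+\|u\|_t)^3\ang n^{3\kappa-3\sigma}\le C(1+\|u\|_t)^3\ang n^{-0.59}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:infl}(i), Lemma \ref{lem:cons} applies. Let $A=1+\|u\|_t$ and $Y=A\ang t^\eta a(t)$. Let $j\le J$ be the largest index such that either $j=0$, or $Y\le a_j$ and $\ell_j\le t/2$. By maximality, or because $t\le\ell_{J+1}$ if $j=J$, we have $a_{j+1}\le CY$. Hence $a_j\le CL_j^{\kappa/2}Y$.

By Lemma \ref{lem:cons}(ii), $\|E^uu^{(t-\ell_j)}\|_{\ell_j}\le CY/a_j$. So $(u,t)$ is centered at level $j$, at $y=0$ if $j\ge1$, and at $y=E^u[m_t]$, with $|y|\le CY$, if $j=0$. Equation \eqref{eq:local} gives
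\[
|\Phi_t(u)|\le CL_j^{15\kappa/8}Y^3\le CA^3\ang t^{2\kappa-3\sigma}.
\]
Apply this bound to $\Phi_n(u^{(t-n)})$. By Lemma \ref{lem:cons}(i) and (ii), the $L^6$ norm of $\|u^{(t-n)}\|_n$ is at most $CA\ang n^{2\eta}$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:rg}
Suppose that $[\mathrm S_J]$ holds with $|c_J|\le w_J$, and let $Z=x_{\ell_J}(\tilde u^{(\ell_{J+1}-\ell_J)})$. Then $[\mathrm H_{J+1}]$ holds with the coefficients \eqref{eq:flow} below, and
\[
|c_{J+1}-c_J+3g_JE[Z^2]|\le a_J^2L_J^{-\kappa},\qquad|c_{J+1}-c_J|\le w_J/4,\qquad|g_{J+1}-g_J|\le L_J^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Write $\ell,L,a$ for $\ell_J,L_J,a_J$. Let $N=\ell_{J+1}$, $s=N-\ell$ and $K=L_{J+1}/L\asymp L^\kappa$. Take $u\in\cK^{J+1}$ with $\|u\|_N\le L_{J+1}^\kappa$. Set $A=1+\|u\|_N$ and $\alpha=AK^{-\sigma}$, so that $\alpha\le L^{0.9\kappa}$. Let $\xi_t=x_t(u)$. By \eqref{eq:x}, we have $u^{(s)}=V+v+\Delta$, where $V=\tilde u^{(s)}$ and
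\[
v_k=u_{s+k}+\sum_{t=1}^sp_{s+k-t}\xi_t,\qquad\Delta_k=\sum_{t=1}^s(e_t-\tilde e_t)\sum_{h=0}^{s-t}p_{k+h}U_{s-t-h}.
\]

\emph{The field $v$.} We have $|\xi_t|\le CAa(t)$ for $t\le N$. For $N/2\le t<N$ and $i=\lfloor t/2\rfloor$,
\[
\nabla\xi_t=\sum_{k\le i}(\nabla U_{t-k})u_k+U_{t-i}u_{i+1}+\sum_{i<k\le t}U_{t-k}\nabla u_k,
\]
so $|\nabla\xi_t|\le CAa(N)/N$ by \eqref{eq:U}. Apply Lemma \ref{lem:flat} at time $N$ with $\nu=1$, $Y=CAa(N)$ and $\bar e=0$. Together with \eqref{eq:x}, it gives
\begin{equation}\label{eq:v}
\|v-\xi_N\bq\|_\ell\le C\alpha/K,\qquad\|\xi_N\bq\|_\ell\le C\alpha.
\end{equation}
Also $x_\ell(v)=\xi_N$, because $\xi_{s+k}=v_k+\sum_{i=1}^{k-1}p_{k-i}\xi_{s+i}$.

\emph{The field $\Delta$.} Let $k\le\ell$ and $r\le2$. By \eqref{eq:conv}, the times $t\le N^{1/4}$ contribute at most $C\ang k^{-1/2-r}N^{\eta-1/4}$ to $\nabla^r\Delta_k$. For $t>N^{1/4}$, Lemma \ref{lem:cons}(ii) gives $E|e_t-\tilde e_t|\le CA\ang t^\eta a(t)\le CN^{2\kappa-1/20}$. Hence $\|e_t-\tilde e_t\|_{L^2}\le N^{-1/50}$. In the filtration of the coupling, Lemma \ref{lem:mix} then allows us to use \eqref{eq:mcleish} with $\psi_0=N^{-1/50}$ and
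\[
\psi_n=\min\{N^{-1/50},CN^{3\kappa}n^{-0.59}\}\le CN^{3\kappa-1/500}n^{-0.53}.
\]
The last bound is the geometric mean with weights $1/10$ and $9/10$. With \eqref{eq:conv}, we obtain $\|\nabla^r\Delta_k\|_{L^2}\le C\ang k^{-1/2-r}N^{-1/550}$. Since
\[
\|\Delta\|_\ell\le\sum_{r=0,1}\Big(L^{1/2+r}|\nabla^r\Delta_\ell|+\sum_{k<\ell}\ang k^{1/2+r}|\nabla^{r+1}\Delta_k|\Big),
\]
it follows that $E\|\Delta\|_\ell\le L^{-1/600}$.

\emph{The expansion.} Let $G=\{\|V\|_\ell\le L^{3\eta}\}$. By Lemma \ref{lem:cons}, each of the events $G$ and $\{u^{(s)}\in\cD_J\}$ fails with probability at most $\exp(-L^\eta)$. We have $V\in\cK_1$, and both $|\xi_N|$ and $\alpha/K$ are at most $CL^{-\kappa/10}$. So on $G$, by \eqref{eq:v}, the fields $V+v$ and $V+z\bq$, $|z|\le|\xi_N|$, belong to $\cD_J$. On this convex set $\Phi_\ell$ has Lipschitz constant $Ca^3L^{2\kappa}$, by Lemma \ref{lem:smooth}. Therefore
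\begin{equation}\label{eq:err1}
\big|\Phi_N(u)-E[\Phi_\ell(V+v);G]\big|\le Ca^3L^{2\kappa-1/600}.
\end{equation}
Let $\varphi(z)=E[\rho_J(V+z\bq);G]$. This function is odd, because $\rho_J$ is odd and $V$ is symmetric. Define
\begin{equation}\label{eq:flow}
c_{J+1}=c_JP[G]-3g_JE[Z^2;G]+\varphi'(0),\qquad g_{J+1}=g_JP[G]-\varphi'''(0)/6.
\end{equation}
These numbers do not depend on $u$. Lemma \ref{lem:smooth} gives $|\varphi'(0)|\le a^2L^{-5\kappa}$ and $|\varphi'''(0)|\le L^{-5\kappa}$, and $|Z|\le CaL^{3\eta}$ on $G$. This proves the stated bounds on the coefficients, and the bound on $g_{J+1}$ required in [H$_{J+1}$].

Since $x_\ell(V+v)=Z+\xi_N$ and the odd moments of $Z$ on $G$ vanish,
\[
E[\Phi_\ell(V+v);G]-c_{J+1}\xi_N+g_{J+1}\xi_N^3=E[\rho_J(V+v);G]-\varphi'(0)\xi_N-\varphi'''(0)\xi_N^3/6.
\]
The absolute value of the right-hand side is at most
\begin{equation}\label{eq:err2}
Ca^3L^{-6\kappa+20\eta}(\alpha^5+\alpha/K).
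\end{equation}
Indeed, if $\alpha\le1$, replace $v$ by $\xi_N\bq$ and expand $\varphi$ to fourth order, using \eqref{eq:v} and Lemma \ref{lem:smooth}. If $\alpha>1$, bound the three terms separately.

The bound required in [H$_{J+1}$] is $a_{J+1}^3L_{J+1}^{-6\kappa}A^5\asymp a^3K^{-3\sigma}L^{-6\kappa-6\eta}A^5$. The ratio of \eqref{eq:err1} to it is at most $CL^{10\kappa-1/600}$. The ratio of \eqref{eq:err2} to it is at most $CL^{26\eta}(K^{-2\sigma}+K^{-2\delta})$. By the choice of $\kappa$, both are less than $1/2$ for large $M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{The critical coupling.} Equation \eqref{eq:flow} defines $c_j$ and $g_j$ recursively as continuous functions of $\beta\in I$. By Lemma \ref{lem:rg}, [H$_j$] holds up to and including the first index $J$, if any, with $|c_J|>w_J$. Let $I_+$ and $I_-$ be the sets of $\beta\in I$ for which this index exists and $c_J$ is respectively positive or negative.

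Both sets are open in $I$. Indeed, let $\beta\in I_+$. An equality $c_j=-w_j$ with $j<J$ would force $c_{j+1}\le-3w_j/4<-w_{j+1}$, which is impossible. So $c_J>w_J$ and $c_j>-w_j$ for all $j<J$. These conditions are open and imply membership in $I_+$. The argument for $I_-$ is the same.

The two sets are disjoint. The left endpoint of $I$ is in $I_-$ and the right endpoint is in $I_+$. Therefore $\beta_c=\inf(I\setminus I_-)$ belongs to neither. At $\beta_c$, [H$_j$] and $|c_j|\le w_j$ hold for every $j$, and $g_j$ converges to some $g\in[1/4,1/2]$.

For $0<\beta<\beta_c$, the influence coefficients of $\cK_1$ are summable. This follows from Lemma \ref{lem:infl}(ii) if $\beta\in I$, and from the inequality in \eqref{eq:zeta} if $\beta<1$. Equation \eqref{eq:lip} then gives $E^{\bq}[\epsilon_t]\le\sum_kd_{t-k}q_{k-1}\to0$.

\medskip\noindent
\emph{Proof of (iv).} Let $\beta=\beta_c$, $u=\bq$ and $\xi_t=E^{\bq}[\epsilon_t]$, with $M$ fixed. Apply Lemma \ref{lem:level} with any $J$ such that $\ell_{J+1}\ge t$. In case (a), $|y|\le t^{-\delta/7}$. If (a) fails, then (b) holds, so $y^2\le q_t$ and $|\Phi_t(\bq)|\le Cq_t^{3/2}$ by \eqref{eq:local}. Since $|\xi_t-y|\le Ct^\eta q_t$ by \eqref{eq:ebar}, we have $\xi_t=O(t^{-\delta/7})$ in both cases. The geometric mean of this bound and Lemma \ref{lem:cons}(iii) gives, uniformly in $h\le t/2$,
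\[
|\xi_t-\xi_{t-h}|=o(1)\,(\ang h/t)^{(1-\delta)/2}.
\]
As $(1-\delta)/2>\delta$ and $\xi_t\to0$, the sum in \eqref{eq:ebar} is $o(q_t)$. Hence $\Phi_t(\bq)\sim-q_t$. It follows that case (a) holds for large $t$, with $j\to\infty$. Equation \eqref{eq:local} then gives $\Phi_t(\bq)\sim-gy^3$. Thus $\xi_t\sim y\sim(q_t/g)^{1/3}$.

\medskip\noindent
\emph{Proof of (i).} We use the standard coupling from the past for attractive chains; see \citet{GT14}. Start two copies at time $-T$, from the history of buys and from the history of sells, with the same $(\omega_t)_{t\in\mathbb Z}$. They are monotone in $T$ and enclose the copy started from any other history. They differ at time $t$ with probability $E^{\bq}[\epsilon_{T+t}]$, which tends to $0$ for $\beta\le\beta_c$. Their common limit is a shift-equivariant function of $\omega$ satisfying \eqref{eq:model}, hence a stationary ergodic solution. Convergence from every history and uniqueness follow from the enclosure. Symmetry follows from uniqueness.

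\medskip\noindent
\emph{Proof of (ii).} Under the stationary law, let $\Pi=E[\,\cdot\mid\cF_0]-E[\,\cdot\mid\cF_{-1}]$. We have $E[\epsilon_0\mid\cF_{-n}]\to0$ and $\|\Pi\epsilon_i\|_{L^2}\le d_i$. Hence $|E[\epsilon_0\epsilon_n]|\le\sum_{i\ge0}d_id_{i+n}$, which is summable in $n\ge0$.

\medskip\noindent
\emph{Proof of (iii).} Take $u=0$ in Lemma \ref{lem:mix} and let $t\to\infty$. By (i) and the continuity of $\Phi_n$, the stationary law satisfies $\|E[e_n\mid\cF_0]\|_{L^2}\le C\ang n^{3\kappa-3\sigma}$. With $\pi_i=\|\Pi e_i\|_{L^2}$, it follows that
\begin{equation}\label{eq:pi}
\sum_{i\ge n}\pi_i^2\le C\ang n^{6\kappa-6\sigma}\quad(n\ge1),\qquad\sum_{i\ge1}\pi_i\le CM^{-0.09}.
\end{equation}
The second bound is obtained by the Cauchy--Schwarz inequality on dyadic blocks. Moreover, $\pi_0^2=1-E[\tanh^2(\beta_cm_0)]$, and $E[m_0^2]\le CM^{2\eta-1}$ by Lemma \ref{lem:cons}(i). So the covariances $\chi_k=E[e_0e_k]$ are absolutely summable, with $|\chi_k|\le\sum_i\pi_i\pi_{i+|k|}$, and
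\[
\mathsf s^2:=\sum_{k\in\mathbb Z}\chi_k=\Big\|\sum_{i\ge0}\Pi e_i\Big\|_{L^2}^2\to1\qquad(M\to\infty).
\]
In particular $\mathsf s>0$ for large $M$.

For the zero field, \eqref{eq:x}, \eqref{eq:mcleish} and Lemma \ref{lem:mix} give, for $t>n$,
\[
\Big\|\epsilon_t-\sum_{k\le n}U_ke_{t-k}\Big\|_{L^2}\le C\Big(\sum_{k>n}U_k^2\Big)^{1/2}.
\]
Letting $t\to\infty$ and then $n\to\infty$, we obtain $\epsilon_t=\sum_{k\ge0}U_ke_{t-k}$ in $L^2$ under the stationary law. Thus
\[
E[\epsilon_0\epsilon_n]=\sum_{k\in\mathbb Z}\chi_kQ_{n-k},\qquad Q_n=\sum_{k\ge0}U_kU_{k+|n|}.
\]
Karamata's Tauberian theorem and the monotonicity of $U$ give $U_k\sim M^{-\delta}\pi^{-1}\sin(\pi\delta)k^{\delta-1}$. Therefore
\[
Q_n\sim\mathsf c_0n^{-2\sigma},\qquad\mathsf c_0=M^{-2\delta}\pi^{-2}\sin^2(\pi\delta)\,\mathrm B(\delta,1-2\delta).
\]
By dominated convergence, the terms with $|n-k|>n/2$ sum to $(\mathsf s^2+o(1))Q_n$. By \eqref{eq:pi} and Minkowski's inequality, $(\sum_{k\ge n/2}\chi_k^2)^{1/2}=O(n^{3\kappa-3\sigma})$. The Cauchy--Schwarz inequality then bounds the remaining terms by
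\[
O\big(n^{4\kappa-3\sigma}(1+n^{1/2-2\sigma})\big)=o(n^{-2\sigma}),
\]
since $\sigma\ge1/5$. This proves \eqref{eq:acf} with $\mathsf c=\mathsf s^2\mathsf c_0$.

For \eqref{eq:fbm} we use the following invariance principle of \citet[Section 3]{DMP11}. Let $(e_t)$ be stationary, ergodic and adapted, with $E[e_0\mid\cF_{-\infty}]=0$ and $\sum_i\pi_i<\infty$. Let $U\in\ell^2$, and suppose that $v_n^2=\sum_{s,t=1}^nQ_{t-s}$ is regularly varying with index $2H\in(1,2)$. Then the partial sum process of $\sum_kU_ke_{t-k}$, divided by $v_n$, converges in $D[0,1]$ to $\mathsf s\,W^H$. These conditions have been checked, and here $v_n^2\sim\mathsf c_0n^{1+2\delta}/(\delta(1+2\delta))$.

\medskip\noindent
\emph{Proof of (v).} The claim on $\mathsf c$ follows from $\mathsf s\to1$. By $U_k\ge p_k$ and \eqref{eq:U}, we have $\sum_{k\ge1}U_k^2\asymp1/M$ and $\sum_{k\ge\ell_1}U_k^2=o(1/M)$. At $\beta_c$ we have $|c_1|\le w_1=o(1/M)$. Lemma \ref{lem:rg} with $J=0$ therefore gives
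\[
\beta_c-1=\beta_c^3E[Z^2]+o(1/M),\qquad Z=\tilde m_{\ell_1}=\sum_{k=1}^{\ell_1-1}U_k\tilde e_{\ell_1-k}.
\]
Split $\tilde e_t$ into a martingale difference and $E[\tilde e_t\mid\cF_{t-1}]$. The martingale differences have variance $1-O(M^{2\eta-1})$. By \eqref{eq:mcleish} and Lemma \ref{lem:mix}, the other part contributes $O(M^{-0.59})$ to $Z$ in $L^2$. Hence $E[Z^2]\sim\sum_{k\ge1}U_k^2$. This proves (v), and shows that $\beta_c>1$ for large $M$. \qed

\subsection{Proof of Theorem \ref{thm:qmle}}

The history $(\epsilon_{t-k})_{k\ge0}$ is a Feller Markov chain on the compact space $[-1,1]^{\mathbb N}$. By Theorem \ref{thm:main}(i) it has a unique invariant law. For such a chain, time averages of continuous functions converge almost surely from every initial state \citep{Brei60}. The map $\theta\mapsto(\beta p_k)_{k\ge1}$ is twice continuously differentiable with values in $\ell^1$. By equicontinuity, $n^{-1}\mathbb H_n$ and $n^{-1}\partial_\theta^2\mathbb H_n$ therefore converge almost surely, uniformly on $\Theta$. The second limit equals $-\Gamma$ at $\theta^*$.

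If $v\in\ell^1$ and $\sum_kv_k\epsilon_{-k}=0$ almost surely under the stationary law, then $v=0$. Otherwise the first sign with a nonzero coefficient would be a function of its past, contradicting \eqref{eq:model}. Next, $(\beta p_k)$ determines $(\beta q_k)$, which determines $\theta$. The differential of $\theta\mapsto(\beta p_k)$ is also injective, because the three coordinates of
\[
\partial_\theta\log(\beta q_k)=\Big(\frac1\beta,\ -\log\Big(1+\frac kM\Big),\ \frac{\delta k}{M(k+M)}\Big)
\]
are linearly independent functions of $k$.

It follows that $\Gamma$ is positive definite. By the positivity of the Kullback--Leibler divergence, it also follows that the limit of $n^{-1}\mathbb H_n$ has its only maximum at $\theta^*$. This gives consistency. Finally,
\[
\partial_\theta\mathbb H_n(\theta^*)=\sum_{t=1}^n\big(\epsilon_t-\tanh h_t(\theta^*)\big)\,\partial_\theta h_t(\theta^*)
\]
is a martingale with bounded increments, whose predictable quadratic variation divided by $n$ converges to $\Gamma$. The martingale central limit theorem and a Taylor expansion of the score complete the proof. \qed

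\end{document}
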